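# Reweighted and Still Biased? Limits of Click-Independent Sample Weights for Misspecified Two-Tower Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive two-tower models separate relevance from position bias in click logs. When the model is misspecified, the logging policy can amplify its errors, and sample weights were recently proposed as a remedy. We study how much such weights can achieve when only identifiability is guaranteed, meaning that document swaps connect all $K$ positions. We consider cross-entropy training on infinite data, one relevance parameter per query-document pair, and positive weights chosen without looking at clicks. True click logits lie within a sufficiently small $\epsilon$ of the model, and the model's click variances range over a factor $\kappa$.

We show that inverse propensity weights can raise the amplification of $\epsilon$ from about $2$ to about $K-1$. Our main result is that, for each fixed $\kappa>1$, there are logs on which *every* weighting suffers amplification polynomial in $K$. For $\ln^2K\le\kappa\le K$, the best achievable worst-case amplification is $\Theta(\sqrt{\kappa K})$, and the threshold $\ln^2K$ is sharp up to a factor $(\ln\ln K)^2$. In contrast, weights that depend on the click rates achieve amplification at most $3$.

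## 1 Introduction

Unbiased learning-to-rank seeks to learn relevance from clicks, although clicks also depend on where a document is displayed [12]. Additive two-tower models do so by writing each click logit as the sum of a relevance term and a bias term, and by ranking with the first term alone [8, 21].

Hager, Zoeter, and de Rijke [9] recently clarified how the logging policy affects these models. An identifiable, well-specified model is unaffected, but the policy can amplify the bias of a misspecified one. They propose dividing the loss of each observation by its display probability. In their simulations, this removes the policy's influence whenever some sessions are shuffled uniformly.

Uniform shuffling shows every document at every position, which is far more than identifiability requires. It is enough that swaps connect the positions [2], and common interventions swap only selected pairs [12, 19]. On such logs, no weighting can imitate a uniform policy. One might still hope that well-chosen weights keep the amplification small. Recent work on electrical networks encourages this hope, since it implies that suitable weights succeed for least squares [7, 20].

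We show that this hope fails for the cross-entropy loss. We address three research questions:

- **(RQ1)** What do inverse propensity weights guarantee on identifiable logs?
- **(RQ2)** What is the best guarantee that any click-independent weights can offer?
- **(RQ3)** What must change to obtain a better guarantee?

As in the logging policy analysis of [9], we work with infinite data and separate relevance parameters. We define amplification as the worst-case error in the bias difference between two swapped positions, divided by the error $2\epsilon$ that no method can avoid. Let $A^*$ be the amplification of the best weights on the worst identifiable log. For $16\le\kappa\le K$ and $\epsilon\le1/(5\sqrt{\kappa K})$, we prove that

$$
\tfrac1{37}\sqrt{\kappa K}\;K^{-2/\sqrt\kappa}\;\le\;A^*\;\le\;C_1\sqrt{\kappa K}\;K^{-c_1/(\sqrt\kappa\,\ln\ln K)},
\tag{1}
$$

where $c_1,C_1>0$ are absolute constants. Our contributions are:

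- A log on which unweighted training has amplification near $2$, while inverse propensity weights approach the worst possible value $K-1$.
- A polynomial lower bound for all click-independent weights at small $\epsilon$. It persists when every relevance logit is known in advance up to an interval of fixed width.
- Weights that match this bound up to a constant when $\ln^2K\le\kappa\le K$, and a proof that the rate changes below roughly this range.

## 2 Related Work

*Identifiability and logging policies.* Oosterhuis [18] gives logs from which click models cannot recover relevance, and Chen et al. [2] characterize identifiability by graph connectivity. Zhang et al. [23], Luo et al. [16], and Islam et al. [11] propose corrections for strong logging policies. Hager et al. [9] trace the policy's effect to misspecification and propose weights related to those of intervention harvesting [1]. They do not bound the amplification, and they note that their weights need positivity. We quantify what any replacement for these weights can achieve under identifiability alone.

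*Estimation on graphs and under misspecification.* Electrical networks are an established tool for analyzing Bradley–Terry likelihoods [3, 10], and Yang et al. [22] reweight such a likelihood to repair an unfavorable comparison graph. These works control sampling noise in a correct model. For misspecified linear models in dimension $d$, optimal design [13] limits amplification to $O(\sqrt d)$, and nearly orthogonal features give lower bounds [5, 14]. Our first upper bound adapts this design argument. The lower bounds do not transfer, because suitably weighted *linear* regression on a swap graph has only polylogarithmic amplification.

*Lengths of electrical flows.* With unit conductances on $m$ edges, the flow between neighbors can have length $\Omega(\sqrt m)$, but Schild et al. [20] show that its average length is polylogarithmic. Goranci et al. obtain good oblivious routings from mixtures of electrical networks [6], and recently from a single network [7]. We show that no choice of conductances keeps flows short once an adversary may rescale them by a bounded factor. Our graphs are variants of diamond graphs, on which logarithmic lower bounds for linear projections are known [4]. The rescaling is a discrete relative of Meyers' example for elliptic equations, and our second upper bound follows the perturbation method of that theory [17]. Meyers perturbs one fixed medium, whereas we must defeat every weighting and realize the perturbation through clicks.

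## 3 Two-Tower Models with Sample Weights

An *item* $i=(q,d)$ is a query-document pair. A *log* consists of a query distribution $P(q)$ and a policy $\pi(d,k\mid q)$ over finitely many items and $K$ positions. A *cell* is a pair $a=(i,k)$ with $P(q)\pi(d,k\mid q)>0$. The *swap graph* $G$ joins two positions, written $k\sim k'$, if some item has a cell at both. We always assume that $G$ is connected, which is the identifiability condition of [2, 9].

A cell is clicked with probability $\sigma(y_a)$, where $\sigma$ is the sigmoid and

$$
y_a=\theta_k+\gamma_i+\xi_a,\qquad|\xi_a|\le\epsilon,\qquad|\theta_k+\gamma_i|\le B.
\tag{2}
$$

Here $\theta$ is position bias, $\gamma$ is relevance, and $\xi$ is misspecification. The variance of a click with logit $y$ is $\sigma'(y)=1/(4\cosh^2(y/2))$. We describe the range $B>0$ by

$$
\kappa=\sigma'(0)/\sigma'(B)=\cosh^2(B/2).
$$

For example, allowing click rates down to $1\%$ gives $\kappa\approx25.25$.

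Given weights $w_a>0$, we fit logits $\hat y_a=\hat\theta_k+\hat\gamma_i$ by minimizing

$$
-\sum_aw_a\bigl[\sigma(y_a)\ln\sigma(\hat y_a)+(1-\sigma(y_a))\ln(1-\sigma(\hat y_a))\bigr].
\tag{3}
$$

Unweighted training has $w_a=P(q)\pi(d,k\mid q)$. The inverse propensity (IPS) loss of [9] has $w_a=P(q)$. We allow any $w$ chosen from the log, but not from the click rates.

The loss is strictly convex and coercive in $\hat y$. Hence $\hat y$ is unique and continuous in $y$, and $\hat\theta$ is unique up to a shift. With $\delta=\hat\theta-\theta$, we define the *amplification* by

$$
A_\epsilon(w)=\sup_{\theta,\gamma,\xi}\;\max_{k\sim k'}\frac{|\delta_k-\delta_{k'}|}{2\epsilon},
\qquad
A^*_\epsilon(K,\kappa)=\sup_{\text{logs}}\;\inf_wA_\epsilon(w),
$$

where $(\theta,\gamma,\xi)$ ranges over the instances satisfying (2).

The denominator is the unavoidable error when $\epsilon\le B$. To see this, take $\theta_k=\pm\epsilon$ and $\theta_{k'}=\mp\epsilon$, set all other parameters to zero, and let $\xi$ cancel $\theta$. Both instances produce the same clicks, while $\theta_k-\theta_{k'}=\pm2\epsilon$.

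Errors in $\hat\theta$ also cause ranking errors. An item shown only at position $k$, with $\xi=0$, receives $\hat\gamma_i=\gamma_i-\delta_k$. Two such items at $k$ and $k'$ are therefore misordered whenever the first is more relevant by less than $\delta_k-\delta_{k'}$.

## 4 RQ1: Guarantees of Inverse Propensity Weights

We first express estimation errors as electrical flows and then apply this description to IPS.

### 4.1 Estimation errors as electrical flows

Consider a connected network with oriented edges and conductances $c_a>0$. For a function $\phi$ on the vertices, let $\nabla\phi(a)$ be its drop along edge $a$. The unit electrical flow from $u$ to $v$ is the unique $F^{uv}$ of the form $c\nabla\psi$ such that

$$
\sum_aF^{uv}_a\nabla\phi(a)=\phi(u)-\phi(v)\quad\text{for all }\phi.
$$

We call $\|F^{uv}\|_1$ its *length*, and write $F^a$ for the flow between the endpoints of $a$. We use three standard facts.

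- **(E1)** If $\phi$ minimizes $\sum_ac_a(x_a-\nabla\phi(a))^2$, then $\phi(u)-\phi(v)=\sum_aF^{uv}_ax_a$. This follows by testing the normal equations against $\psi$.
- **(E2)** The flow is acyclic, so its length is an average of lengths of simple paths from $u$ to $v$. Its energy $\sum_a(F^{uv}_a)^2/c_a$ equals the effective resistance $R_{uv}=\max_\phi(\phi(u)-\phi(v))^2/\sum_ac_a\nabla\phi(a)^2$.
- **(E3)** Suppose that some conductances tend to zero, while the others stay in a compact subset of $(0,\infty)$ and connect $u$ to $v$. Then $F^{uv}$ approaches the flow of the remaining network, uniformly. Indeed, all voltage drops are at most $R_{uv}$, so the vanishing edges carry vanishing current.

The *cell network* has positions and items as vertices, with an edge from $k$ to $i$ for each cell $(i,k)$.

**Lemma 1 (Errors are flows).** *Define the slopes $s_a=\int_0^1\sigma'(y_a+t(\hat y_a-y_a))\,dt$. In the cell network with conductances $w_as_a$,*

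$$
\delta_k-\delta_{k'}=\sum_aF^{kk'}_a\xi_a.
$$

*Consequently, $A_\epsilon(w)\le K-1$ for all $w$. Moreover, $|\hat y_a-\theta_k-\gamma_i|\le(2K-1)\epsilon$ on every cell.*

*Proof.* Put $\phi(k)=\delta_k$ and $\phi(i)=\gamma_i-\hat\gamma_i$. Then $\nabla\phi(a)=\hat y_a-\theta_k-\gamma_i$, and

$$
\sigma(y_a)-\sigma(\hat y_a)=s_a(\xi_a-\nabla\phi(a)).
$$

The stationarity conditions of (3) are therefore the normal equations in (E1), with $c=ws$ and $x=\xi$. A simple path between two positions has at most $2(K-1)$ edges, and one from a position to an item has at most $2K-1$. Both bounds follow from (E2). ∎

*Sample weights control only one factor of each conductance. The other factor is approximately the click variance, which depends on the unknown relevance.*

### 4.2 Weighting can create amplification

A *swap query* for $(k,k')$ has $K$ documents in a fixed ranking, except that those at $k$ and $k'$ are exchanged with some probability in $(0,1)$. It has two *moving* items with two cells each. Its other items have one cell and carry no current between positions.

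**Proposition 2 (IPS can be the worst choice).** *Fix $K\ge3$ and $B,\epsilon,\zeta>0$. There is a log on which unweighted training has amplification at most $2+\zeta$, while IPS has amplification at least $K-1-\zeta$.*

*Proof.* Divide a share $p$ of the traffic equally among swap queries for $(1,2),\dots,(1,K)$, with swap probability $1/2$. Divide the rest equally among swap queries for $(1,2),(2,3),\dots,(K-1,K)$, with swap probability $\tau$. By Lemma 1, all slopes lie between positive constants that do not depend on the weights.

IPS weights do not depend on $\tau$. As $p\to0$, fact (E3) shows that $F^{1K}$ concentrates on the second group of queries and passes through all positions in order. For each moving item of the query $(k,k+1)$ in that group, set $\xi_{ik}=\epsilon$ and $\xi_{i,k+1}=-\epsilon$. Then $\delta_1-\delta_K\to2(K-1)\epsilon$, and $1\sim K$. Fix $p$ small enough.

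Now let $\tau\to0$. Under unweighted training, each moving item of the second group has a cell of vanishing weight. All flows between positions concentrate on the first group, where simple paths between positions have at most four edges. The amplification is thus at most $2+o(1)$. ∎

*On identifiable logs, the worst-case guarantee of IPS is no better than that of arbitrary weights.*

## 5 RQ2: The Best Possible Sample Weights

Proposition 2 exploits one particular weighting. We now construct logs that defeat all weightings, and then find weights that match the resulting bound.

### 5.1 From fragile graphs to biased towers

To *inflate* an edge is to multiply its resistance by $\lambda>1$. We call a connected graph *$(\lambda,L)$-fragile* if, for every choice of positive resistances, one can inflate some edges so that $\|F^g\|_1\ge L$ for some edge $g$. The *swap log* of a graph has one swap query per edge.

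**Lemma 3 (Relevance can inflate resistances).** *Let $G$ be $(\lambda,L)$-fragile with $\lambda<\kappa$, and let $0<\epsilon\le\ln(\kappa/\lambda)/(4L+6)$. On the swap log of $G$, fix any weights $w$ and any $\theta,\gamma^0$ with $\theta_k+\gamma^0_i\le0$ on all cells. Then there are $\gamma_i\in[\gamma^0_i-B,\gamma^0_i]$ and $|\xi_a|\le\epsilon$ such that $\delta_k-\delta_{k'}=2L\epsilon$ for some $k\sim k'$. In particular, taking $\theta=0$ and $\gamma^0=0$ gives $A_\epsilon(w)\ge L$.*

*Proof.* We first choose the desired error $\delta$, and then choose relevances that make it the minimizer.

For a moving item $i$ of the edge $g=(k,k')$, define

$$
u_i(\gamma)=\Bigl(\frac1{w_{ik}\,\sigma'(\theta_k+\gamma)}+\frac1{w_{ik'}\,\sigma'(\theta_{k'}+\gamma)}\Bigr)^{-1}.
$$

Since $\cosh(x+x')\ge\cosh x\cosh x'$ for $x,x'\ge0$, we have $u_i(\gamma^0_i-B)\le u_i(\gamma^0_i)/\kappa$.

Give the edge $g$ of $G$ the conductance $\sum_iu_i(\gamma^0_i)$, summed over its two moving items. By fragility, there are $m_g\in\{1,\lambda\}$ such that the conductances $c_g=\sum_iu_i(\gamma^0_i)/m_g$ satisfy $L':=\max_g\|F^g\|_1\ge L$. Let $g^*$ attain the maximum, and put

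$$
t_g=(L/L')\,\epsilon\,\operatorname{sign}(F^{g^*}_g).
$$

Let $\delta$ minimize $\sum_gc_gz_g^2$, where $z_g=2t_g-\nabla\delta(g)$. By (E1), $\nabla\delta(g^*)=2L\epsilon$, and $|\nabla\delta(g)|\le2L\epsilon$ for all $g$. Hence $|z_g|\le(2L+2)\epsilon$.

Set $\xi_{ik}=t_g$ and $\xi_{ik'}=-t_g$ for the moving items of $g$. Give all other items $\xi=0$ and $\gamma_i=\gamma_i^0$. Fix $\hat\theta=\theta+\delta$, and let each $\hat\gamma_i$ minimize (3) given $\hat\theta$. Items with one cell are then fitted exactly. For a moving item with any relevance $\gamma_i$, the residuals $r=y-\hat y$ satisfy

$$
r_{ik}-r_{ik'}=z_g,\qquad w_{ik}s_{ik}r_{ik}+w_{ik'}s_{ik'}r_{ik'}=0.
$$

Both residuals are therefore at most $|z_g|$ in magnitude, and

$$
w_{ik}s_{ik}r_{ik}=-w_{ik'}s_{ik'}r_{ik'}=v_iz_g,
\qquad
v_i=\Bigl(\frac1{w_{ik}s_{ik}}+\frac1{w_{ik'}s_{ik'}}\Bigr)^{-1}.
\tag{4}
$$

Let $\beta=\frac12\ln(\kappa/\lambda)$. On both cells, $y$ and $\hat y$ are within $(2L+3)\epsilon\le\beta$ of the additive logit $\theta+\gamma_i$. Since $|(\ln\sigma')'|\le1$, this gives

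$$
e^{-\beta}u_i(\gamma_i)\le v_i\le e^{\beta}u_i(\gamma_i).
$$

Thus $v_i\ge e^{-\beta}u_i(\gamma^0_i)$ at $\gamma_i=\gamma^0_i$, while $v_i\le e^{-\beta}u_i(\gamma^0_i)/\lambda$ at $\gamma_i=\gamma^0_i-B$. The quantity $v_i$ is continuous in $\gamma_i$ and depends on no other relevance. By the intermediate value theorem, we can choose every $\gamma_i$ so that $v_i=e^{-\beta}u_i(\gamma^0_i)/m_g$.

By (4), query $g$ now contributes $e^{-\beta}c_gz_g$ to the stationarity condition of position $k$, and the opposite amount to that of $k'$. These contributions sum to zero at every position, by the normal equations for $\delta$. So $(\hat\theta,\hat\gamma)$ is stationary, and by convexity it minimizes (3). ∎

As a first example, take the cycle formed by all adjacent swaps and one swap of the first and last position. Inflating its edge of largest resistance sends at least a fraction $\lambda/(\lambda+K-1)$ of that edge's flow around the cycle. The cycle is thus $(\lambda,L)$-fragile with

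$$
L=\frac{(K-1)(\lambda+1)}{K-1+\lambda}.
$$

Take $K=25$, click rates down to $1\%$, and $\epsilon=0.01$. With $\lambda=15$, Lemma 3 shows that every weighting has amplification at least $9.8$.

### 5.2 A lower bound for all weights

The cycle gives at most $\lambda+1$, however large $K$ is. To do better, we need the effect of inflation to compound across scales, although each edge can be inflated only once. Parallel branches make this possible. A block placed in series dilutes an earlier inflation, but inflating a parallel branch restores it.

**Lemma 4 (Polynomially fragile graphs).** *For $\lambda>1$ and $K\ge6\lambda$, there is a $(\lambda,L)$-fragile graph on $K$ vertices with*

$$
L=\frac\lambda{15}\Bigl(\frac K\lambda\Bigr)^{\alpha},
\qquad
\alpha=\frac12-\log_4\Bigl(1+\frac1{\sqrt\lambda}\Bigr)\in\Bigl(0,\frac12\Bigr).
\tag{5}
$$

*Proof.* Let $h=\sqrt\lambda$ and $b=\lceil h\rceil$, so that $2\le b\le h+1\le2h$. We define graphs with two terminals. Let $D_0$ be a path with $b$ edges. Let $D_j$ consist of two parallel branches, each made of two copies of $D_{j-1}$ in series. Then $D_j$ has $b4^j$ edges, and its terminals are at distance $b2^j$.

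Suppose that a unit current enters at one endpoint of an edge $g$ and leaves at the other. The *short-circuit current* $J$ is the magnitude of the current that would pass through a wire of zero resistance joining the terminals. By Norton's theorem, if the effective resistance between the terminals is $R$, then an external resistance $R_0$ carries the current $JR/(R+R_0)$.

*Claim.* Give $D_j$ any resistances, with effective resistance $R$. One can choose $g$ and inflate some edges so that the new effective resistance $R'$ and the short-circuit current satisfy

$$
R'\ge hR,\qquad J\ge\Bigl(\frac h{h+1}\Bigr)^{j+1}.
$$

For $j=0$, let $g$ be the edge of largest resistance $xR$, so that $x\ge1/(h+1)$. Inflate only $g$. Then

$$
R'=\bigl(1+x(h^2-1)\bigr)R\ge hR,\qquad J=\frac{xh^2}{xh^2+1-x}\ge\frac h{h+1}.
$$

For $j\ge1$, let the branches have resistances $R_1\ge R_2$, and let the two blocks of the first branch have resistances $X\ge Y$. Apply the claim to the block with resistance $X$, obtaining a resistance $X'\ge hX$ and a short-circuit current $J_X$. Leave the other block of this branch unchanged, and inflate the whole second branch.

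The second branch carries no current when the terminals are shorted. Hence

$$
J=J_X\frac{X'}{X'+Y}\ge J_X\frac h{h+1}.
$$

Also $X'+Y\ge(h+1)R_1/2$, so

$$
\frac1{R'}\le\frac2{h+1}\cdot\frac1{R_1}+\frac1{h^2}\cdot\frac1{R_2}
\le\Bigl(\frac1{h+1}+\frac1{2h^2}\Bigr)\frac1R\le\frac1{hR}.
$$

The middle inequality holds because the larger coefficient, $2/(h+1)$, multiplies the smaller conductance, $1/R_1$. The last inequality is equivalent to $h+1\le2h$. This proves the claim.

Now join $b+1$ copies of $D_j$ in a ring. Given any resistances, apply the claim to the copy of largest effective resistance $R$. The other copies form an external resistance of at most $bR\le2hR$, so they carry a current of at least $J/3$. This current travels a distance of at least $b^22^j$. Therefore

$$
\|F^g\|_1\ge\frac{b^22^j}3\Bigl(\frac h{h+1}\Bigr)^{j+1}\ge\frac{b^2}6\,4^{j\alpha}.
$$

The ring has $b(b+1)4^j$ edges and at most as many vertices. Since $b(b+1)\le6\lambda\le K$, there is a largest $j\ge0$ with $b(b+1)4^j\le K$. It satisfies $4^j\ge K/(6b^2)$. Add pendant vertices to reach $K$ vertices, which does not change $F^g$. We obtain

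$$
\|F^g\|_1\ge6^{-3/2}\,b^{2-2\alpha}K^\alpha\ge\lambda^{1-\alpha}K^\alpha/15.\qquad∎
$$

**Theorem 5 (No weights prevent polynomial amplification).** *Let $1<\lambda<\kappa$ and $K\ge6\lambda$, and define $L$ by (5). There is an identifiable log with $K$ positions on which $A_\epsilon(w)\ge L$ for all positive weights $w$ and all $0<\epsilon\le\ln(\kappa/\lambda)/(4L+6)$.*

*Proof.* Apply Lemma 3 to the graph of Lemma 4. ∎

Lemma 3 allows any $\theta$ and $\gamma^0$ with nonpositive logits, including the position bias $\theta_k=-\ln k$ simulated in [9]. The weights may be chosen with knowledge of both. *Even knowing every relevance logit up to an interval of fixed width does not prevent polynomial amplification of small errors.*

### 5.3 Weights that match the lower bound

Let $\Lambda_\lambda(w)$ be the supremum of $\frac12\|F^{kk'}\|_1$ over $k\sim k'$ and over all conductances $w_as_a$ on the cell network with $s>0$ and $\max s/\min s\le\lambda$. The slopes in Lemma 1 depend on the fit, so we first show that they stay in such a range.

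**Lemma 6 (The fit stays in range).** *If $\Lambda_{4\kappa}(w)\le U$ and $(2U+1)\epsilon<1$, then $A_\epsilon(w)\le U$.*

*Proof.* Replace $\xi$ by $t\xi$ for $t\in[0,1]$, and let $\Delta(t)=\max_a|\hat y_a-\theta_k-\gamma_i|$. This function is continuous, and $\Delta(0)=0$.

Suppose that $\Delta(t)\le1$. Then all slopes lie in $[1/(4e\kappa),1/4]$, so Lemma 1 gives $|\delta_k-\delta_{k'}|\le2U\epsilon$ whenever $k\sim k'$. For a fixed item, the values $\hat y_a-\theta_k-\gamma_i$ thus differ by at most $2U\epsilon$. By stationarity in $\hat\gamma_i$, a weighted mean of these values equals a weighted mean of the $t\xi_a$. Hence $\Delta(t)\le(2U+1)\epsilon<1$.

By continuity, $\Delta$ never reaches $1$. The bound on $\delta$ therefore holds at $t=1$. ∎

**Theorem 7 (Upper bounds).** *For every identifiable log and every $0<\epsilon\le1/(5\sqrt{\kappa K})$:*

*(a) Some weights satisfy $A_\epsilon(w)\le2\sqrt{\kappa K}$.*

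*(b) If $K\ge16$, some weights satisfy $A_\epsilon(w)\le C_1\sqrt{\kappa K}\,K^{-c_1/(\sqrt\kappa\ln\ln K)}$, where $c_1,C_1>0$ are absolute constants.*

*Proof.* It suffices to prove both bounds for $\Lambda_{4\kappa}$ and to apply Lemma 6 to the smaller one.

For each edge of $G$, choose one item shown at both endpoints, and keep these two *witness cells*. They form a connected network $H$ with at most $K^2$ vertices. By (E3), giving all other cells tiny weights changes the flow lengths by an arbitrarily small amount. Our bounds have room for this, so we work on $H$. Write $|w|=\sum_aw_a$.

*Step 1: small resistances.* Following Kiefer and Wolfowitz [13], choose a probability vector $\nu$ on the edges of $G$ that maximizes the determinant of the weighted Laplacian with one vertex removed. The derivative of the log-determinant toward the edge $(k,k')$ is $R^\nu_{kk'}-(K-1)$. So $R^\nu_{kk'}\le K-1$ whenever $k\sim k'$.

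Let each edge $g$ add weight $\nu_g$ to both of its witness cells. The total weight is $2$. Since

$$
(\phi(k)-\phi(k'))^2\le2(\phi(k)-\phi(i))^2+2(\phi(k')-\phi(i))^2,
$$

fact (E2) bounds the resulting resistances by $2(K-1)$. After a small increase of all weights, we have $w^0>0$ on $H$ with

$$
|w^0|\,R^{w^0}_{kk'}<4K\qquad\text{for all }k\sim k'.
\tag{6}
$$

For $c=w^0s$ with $\max s/\min s\le4\kappa$, Cauchy–Schwarz gives

$$
\|F^{kk'}\|_1^2\le|c|\,R^c_{kk'}\le4\kappa\,|w^0|\,R^{w^0}_{kk'}<16\kappa K.
$$

This proves (a).

*Step 2: short flows before rescaling.* Schild et al. [20, Theorem 3.1, with test vector $\sqrt c$] prove that every connected network on $n$ vertices satisfies

$$
\sum_ac_a\|F^a\|_1\le C_0\,|c|\ln^2n
$$

for an absolute constant $C_0$. In the spirit of [7], we turn this average into a bound for every edge, while also retaining (6). Consider the map

$$
w\longmapsto\Bigl(w^0_a+|w^0|\,\frac{w_a\|F^a\|_1}{\sum_{a'}w_{a'}\|F^{a'}\|_1}\Bigr)_a,
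$$

with flows computed for the conductances $w$. It maps the compact convex set $\{w\ge w^0:|w|=2|w^0|\}$ continuously into itself. By Brouwer's theorem, it has a fixed point $w$. Dropping the term $w^0_a$ from the fixed-point equation gives

$$
\|F^a\|_1\le\frac1{|w^0|}\sum_{a'}w_{a'}\|F^{a'}\|_1\le8C_0\ln^2K\qquad\text{for all }a.
\tag{7}
$$

Since $w\ge w^0$, we also have $|w|R^w_{kk'}\le8K$ for $k\sim k'$.

*Step 3: rescaling.* Use the norms $\|x\|_{p,w}=(\sum_aw_a|x_a|^p)^{1/p}$. Let $\Pi$ be the orthogonal projection onto gradients for $\|\cdot\|_{2,w}$. By (E1) and (7), its maximum absolute row sum is at most $8C_0\ln^2K$. Since $\Pi$ is self-adjoint, this also bounds its operator norm for $\|\cdot\|_{1,w}$. The reflection $S=2\Pi-I$ therefore preserves $\|\cdot\|_{2,w}$ and expands $\|\cdot\|_{1,w}$ by at most

$$
M=6+16C_0\ln^2K.
$$

Let $h=2\sqrt\kappa\ge2$, and scale the slopes so that $s_a\in[1/h,h]$. Fix $k\sim k'$. Write the unit flows from $k$ to $k'$ as $wx_0$ for the conductances $w$, and as $wx$ for the conductances $ws$. Then $x_0$ and $u=x/s$ are gradients, and $x-x_0$ is orthogonal to all gradients. Hence

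$$
Sx_0=x_0,\qquad Su=u,\qquad Sx=2x_0-x.
$$

Put $f=x+u$ and $\mu=(s-1)/(s+1)$. Then $x-u=\mu f$, and $|\mu_a|\le\rho:=(h-1)/(h+1)$. We get $Sf=2x_0-\mu f$, and therefore

$$
f=2x_0-S\mu f=2\sum_{n\ge0}(-S\mu)^nx_0.
$$

The flow $wx_0$ is the difference of the flows of two witness cells, so $\|x_0\|_{1,w}\le M$. Moreover, $|w|\,\|x_0\|_{2,w}^2=|w|R^w_{kk'}\le8K$. We bound each term of the series either directly in $\|\cdot\|_{1,w}$ or through Cauchy–Schwarz. Since $|x_a|\le|f_a|$,

$$
\tfrac12\|x\|_{1,w}\le\sum_{n\ge0}\rho^n\min\bigl\{M^{n+1},\sqrt{8K}\bigr\}.
$$

Let $N\ge0$ be the least integer with $M^{N+1}\ge\sqrt{8K}$. Since $\rho\ge1/3$ and $\rho M\ge2$, the terms with $n<N$ sum to at most $6\rho^N\sqrt{8K}$. The remaining terms sum to $\frac{h+1}2\rho^N\sqrt{8K}$. The total is at most $12h\rho^{N+1}\sqrt{8K}$.

Finally, $\rho\le e^{-2/h}$ and $N+1\ge\ln K/(2\ln M)$, so

$$
\Lambda_{4\kappa}(w)<68\sqrt{\kappa K}\;K^{-1/(2\sqrt\kappa\ln M)}.
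$$

As $\ln M=O(\ln\ln K)$, this proves (b). ∎

### 5.4 The optimal amplification

**Corollary 8 (Optimal rate and its threshold).** *Let $16\le\kappa\le K$ and $0<\epsilon\le1/(5\sqrt{\kappa K})$. Then $A^*_\epsilon(K,\kappa)$ satisfies (1). In particular, it is $\Theta(\sqrt{\kappa K})$ when $\kappa\ge\ln^2K$, and $o(\sqrt{\kappa K})$ when $\kappa=o\bigl((\ln K/\ln\ln K)^2\bigr)$.*

*Proof.* Apply Theorem 5 with $\lambda=\kappa/6$. Since $\log_4(1+\lambda^{-1/2})\le2/\sqrt\kappa$ and $36<15\sqrt6<37$,

$$
\tfrac1{37}\sqrt{\kappa K}\,K^{-2/\sqrt\kappa}\le L\le\tfrac1{36}\sqrt{\kappa K}.
$$

Thus $4L+6\le\sqrt{\kappa K}$, and the condition on $\epsilon$ in Theorem 5 holds. The upper bounds are those of Theorem 7. ∎

Enlarging $\kappa$ only adds instances. Together with Lemma 1, this gives $A^*_\epsilon=\Theta(K)$ for $\kappa\ge K\ge16$ and $\epsilon\le1/(5K)$.

*For $\ln^2K\le\kappa\le K$, misspecification of order $1/\sqrt{\kappa K}$ can cause a constant error in position bias under any click-independent weights, and this order cannot be reduced.*

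## 6 RQ3: Escaping the Lower Bound

Theorem 5 combines a sparse log, the cross-entropy loss, and click-independent weights. Changing any one of them removes the polynomial dependence on $K$. These observations use known tools: (b) is an instance of electrical routing [6, 7, 20], and (c) is the classical link between reweighting and Chebyshev approximation [15].

**Proposition 9 (Each assumption is needed).**

*(a) If every item has a cell at every position and $(8\kappa+1)\epsilon<1$, then IPS has amplification at most $4\kappa$.*

*(b) On every identifiable log, some click-independent weights give the loss $\sum_aw_a(y_a-\hat y_a)^2$ amplification $O(\ln^2K)$.*

*(c) On every identifiable log, weights computed from the exact click rates give the loss (3) amplification at most $3$.*

*Proof.* (a) Take conductances $P(q)s_a$ with $\max s/\min s\le\lambda$, and let $\phi$ solve (E1) for data $|x_a|\le1$. Each $\phi(k)$ is an average of $\phi(i)+x_{ik}$ over items, and each $\phi(i)$ is an average of $\phi(k)-x_{ik}$ over positions. On each side, all averaging distributions dominate $1/\lambda$ times a common distribution.

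Let $W$ be the larger of the range of $\phi$ over positions and its range over items. Then $W\le2+(1-1/\lambda)W$, so $W\le2\lambda$. Taking $x=\operatorname{sign}(F^{kk'})$ gives $\Lambda_\lambda\le\lambda$, and Lemma 6 applies.

(b) Use the weights from Step 2 of Theorem 7. By (E1), the amplification is $\Lambda_1(w)$, which is $O(\ln^2K)$ by (7).

(c) Let $n$ be the number of cells, and choose an even integer $p\ge\max\{2,\log_2n\}$. Let the additive fit $\hat y$ minimize $\sum_ar_a^p$, where $r=y-\hat y$. Comparing with the true parameters gives $|r_a|\le n^{1/p}\epsilon\le2\epsilon$. Hence $|\hat y_a-\theta_k-\gamma_i|\le3\epsilon$, and $|\delta_k-\delta_{k'}|\le6\epsilon$ whenever $k\sim k'$.

Set $w_a=r_a^{p-2}/s_a$ if $r_a\ne0$, and $w_a=1$ otherwise. Then $w_a(\sigma(y_a)-\sigma(\hat y_a))=r_a^{p-1}$, so $\hat y$ is also stationary for (3). ∎

*The logs of Theorem 5 contain enough information to estimate the bias difference between swapped positions within $O(\epsilon)$. Cross-entropy training with fixed weights cannot guarantee this accuracy.*

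## 7 Discussion

### 7.1 Practical implications

First, our results agree with the success of IPS in [9], where uniform shuffling provides full support. Outside that setting, we advise inspecting the swap graph before applying IPS. The weights can shift trust from a direct comparison to a long chain of rare swaps, along which errors accumulate.

Second, better propensity estimates cannot remove the problem. Theorem 5 already allows exact propensities, and it covers clipping, smoothing, and every other positive function of the log.

Third, cross-entropy applies an implicit weight of its own, namely the click variance. When cells receive enough impressions to estimate their click rates, Proposition 9 suggests fitting the logits directly or adapting the weights to the residuals.

### 7.2 Limitations

Our results are theoretical and concern worst-case logs with infinite data. We do not claim that typical production logs are as fragile as those of Lemma 4, and we have not optimized constants. The remedies in Proposition 9(b) and (c) use exact click rates, and we do not analyze their variance.

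We also assume separate relevance parameters. The lower bound carries over to any relevance tower that can take arbitrary values on the logged items, but restricted towers need their own analysis.

Finally, for fixed $\kappa$ we do not determine the exact exponent. The optimal amplification is at least a positive power of $K$ and is $o(\sqrt K)$. Whether the factor $\ln\ln K$ in (1) can be removed remains open.

## 8 Conclusion

We asked how far sample weighting can protect a misspecified two-tower model when the log guarantees only identifiability. With infinite data and separate relevance parameters, inverse propensity weights can amplify small errors by a factor close to $K-1$. For $\ln^2K\le\kappa\le K$, the best click-independent weights reduce the worst case to $\Theta(\sqrt{\kappa K})$. For every fixed $\kappa>1$, it remains polynomial in $K$. Richer randomization, a loss on logits, or weights that depend on click rates each avoid this limit.
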